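# Unequal Integrator Gains in Three Recurrent Neural Networks for Quadratic and Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three recurrent neural networks for convex quadratic programming come from the same projection equations by different variable substitutions. We give every integrator its own gain and show that the three then behave very differently. Let $\delta$ be the relative spread of the primal gains and $Q$ the Hessian, and assume that the problem has a solution. Gao's network converges for all positive gains. The network that feeds the projected primal variable to all multipliers converges if $\delta^2\|Q\|<4$, and the constant 4 is best possible. The mixed network of Hu and Zhang converges if $\delta=0$, but for any gains with $\delta>0$ it diverges on some linear program. This failure is typical of Gaussian linear programs with $n$ free variables and proportionally many equalities. For gains in a fixed range, with probability tending to one, the mixed network is locally stable if $\delta=o(n^{-1/2})$, and unstable if the standard deviation of its primal time constants is of larger order than $n^{-1/2}$.

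**Keywords:** Recurrent neural network, Quadratic programming, Linear programming, Gain mismatch, Stability analysis, Random matrix.

## 1 Introduction

We are concerned with the quadratic programming (QP) problem

$$\text{minimize } f(x)=\tfrac12x^TQx+p^Tx\quad\text{subject to } Ax=b,\ Cx\le d,\ x\in X, \tag{1}$$

in which $Q$ is symmetric positive semidefinite, $A\in\Re^{r\times n}$, $C\in\Re^{m\times n}$, and $X$ is a closed, possibly unbounded box. Linear programming (LP) is the case $Q=0$.

Xia's projection network [1] solves (1) when $Q$ is positive definite. Substituting some of its projection equations into the others removes this restriction. Three such networks are due to Gao [2] and to Hu and Zhang [3, 4]. Up to the sign of $z$, the one in [4] is

$$\dot x=2\lambda(\tilde x-x),\qquad \dot y=\lambda(\tilde y-y),\qquad \dot z=2\lambda(A\tilde x-b), \tag{2}$$

with $\tilde y=(y+Cx-d)^+$ and $\tilde x=\mathcal P_X(x-Qx-p-C^T\tilde y-A^Tz)$. It is offered in [4] as an alternative circuit of equal performance.

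In a circuit, however, no two integrators have exactly the same gain. *Does the place where the substitution is made matter once the gains are unequal?* We show that it does. Section 3 determines exactly which gains make each network solve every problem, and Section 4 finds the order of mismatch that (2) tolerates on a random LP problem.

The closest results that we know concern other primal-dual flows. Feijer and Paganini [5] allow individual gains in a discontinuous flow with a strictly convex objective. Augmented Lagrangian flows converge exponentially on bounded sets under regularity assumptions [6], and for degenerate polyhedral problems with a small scalar dual gain [7]. Liu and Hu [8] study diagonal multiplier gains, with global results for strongly convex objectives. None of these flows feeds $\tilde x$ to the multipliers, which is the source of the effects found here. Another differential equation was analyzed on Gaussian LP problems in [9], without mismatch.

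We always assume that (1) has a solution. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c$ and $K$ denote positive constants that may change from line to line.

## 2 Formulation of the Models

Split the constraints into *early* rows $(G,g)$ and *late* rows $(H,h)$, with multipliers $y$ and $z$. Let $Y$ and $Z$ be the corresponding cones, with a factor $\Re_+$ for each inequality and $\Re$ for each equality. Compute, in this order,

$$\begin{aligned}
e_y&=Gx-g, &\tilde y&=\mathcal P_Y(y+e_y),\\
e_x&=-Qx-p-G^T\tilde y-H^Tz,\qquad &\tilde x&=\mathcal P_X(x+e_x),\\
e_z&=H\tilde x-h, &\tilde z&=\mathcal P_Z(z+e_z).
\end{aligned}$$

With $u=(x,y,z)$ and $v=\tilde u-u$, the network is

$$\dot u=Dv,\qquad D=\mathrm{diag}(\Lambda,B,\Gamma), \tag{3}$$

where $\Lambda,B,\Gamma$ are diagonal with positive entries $\alpha_i,\beta_j,\gamma_k$. The *mismatch* is

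$$\delta=\frac{\max\alpha_i-\min\alpha_i}{\max\alpha_i+\min\alpha_i}\in[0,1).$$

Gao's network has only early rows. The network with only late rows is, as far as we know, that of [3]. The *mixed* network (2) has early inequalities and late equalities.

The vector field is globally Lipschitz and leaves $\Omega=X\times Y\times Z$ invariant. Its equilibrium set $\Omega^*$ is the Karush-Kuhn-Tucker set of (1), whatever the gains.

With the gains in (2), the variable $z'=z-(Ax-b)$ satisfies $\dot z'=2\lambda(Ax-b)$. So (2) is Gao's network in other coordinates, with equality gain $2\lambda$. This change of variables relies on equal primal gains.

For later use we linearize (3). Let $X=\Re^n$, and take an equilibrium at which every inequality is slack or has a positive multiplier. The network is affine near this point. Each slack row contributes an eigenvalue $-\beta_j$ or $-\gamma_k$ and can be deleted. An eigenvector of the remaining system satisfies

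$$sy=BGx,\qquad sz=\Gamma H(I+s\Lambda^{-1})x,\qquad s\Lambda^{-1}x=-Qx-G^T(y+Gx)-H^Tz.$$

Hence its nonzero eigenvalues are the nonzero roots of

$$\chi(s)=\det\big(s^2\Lambda^{-1}+sQ+G^T(sI+B)G+H^T\Gamma H(I+s\Lambda^{-1})\big). \tag{4}$$

If exactly $n$ rows remain, $\chi$ is a constant multiple of the characteristic polynomial.

## 3 Stability Analysis

The Lyapunov functions in [2, 4] are tied to the prescribed gains. We supplement them with Fukushima's regularized gap function [10] and with functions of the velocity, whose cross terms cancel as in the passivity arguments of [5, 11].

**Lemma 1.** *For a closed interval $\mathcal I$ and $a,e\in\Re$, put $\tilde a=\mathcal P_{\mathcal I}(a+e)$, $v=\tilde a-a$, $\mu=e-v$ and*

$$\phi(a,e)=\max_{w\in\mathcal I}\big[e(w-a)-\tfrac12(w-a)^2\big]=\tfrac12v^2+\mu v.$$

1. *$\partial_a\phi=-\mu$ and $\partial_e\phi=v$. If $a\in\mathcal I$, then $\mu v\ge0$.*
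2. *Along locally Lipschitz curves, $\dot{\tilde a}\,\dot e=\dot{\tilde a}\,\dot v$ almost everywhere.*
3. *If $a\in\mathcal I$ and $a^*=\mathcal P_{\mathcal I}(a^*+e^*)$, then*

$$(a-a^*)v\le(\tilde a-a^*)(e-e^*)-v^2, \tag{5}$$
$$(a-a^*)v\le(a-a^*)(e-e^*)+\mu v, \tag{6}$$
$$e(a^*-a)\le\phi(a,e)+\tfrac12(a-a^*)^2. \tag{7}$$

*Proof.* Part 1 follows from $2\phi=e^2-\mathrm{dist}(a+e,\mathcal I)^2$ and the projection inequality $\mu(w-\tilde a)\le0$ for $w\in\mathcal I$.

For part 2, take a time at which the derivatives exist. Either $\tilde a$ is interior to $\mathcal I$ and $\mu$ vanishes nearby, or $\tilde a$ is an endpoint and $\dot{\tilde a}=0$.

Inequalities (5) and (6) follow from $v=e-\mu$, $\mu(\tilde a-a^*)\ge0$, and $e^*(w-a^*)\le0$ with $w=\tilde a$ or $w=a$. Inequality (7) is the choice $w=a^*$ in the maximum. ∎

We apply the lemma to each coordinate, writing $\mu=e-v$, $M_x=\mu_x^Tv_x$ and $M_z=\mu_z^Tv_z$. Consider the conditions

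- **(a)** there are no late rows;
- **(b)** $\delta=0$;
- **(c)** there are no early rows and $\delta^2\|Q\|<4$.

**Lemma 2.** *Assume (a), (b) or (c). There is a continuous function $F\ge\|v\|^2$ on $\Omega$, vanishing on $\Omega^*$, and for each $u^*\in\Omega^*$ there is a function $V$ with the following properties. The constants do not depend on $u^*$.*

1. *$V$ has Lipschitz constant $K(1+R+\|u^*\|)$ on $\{\|u\|\le R\}$, and $V-c\|u\|^2$ is bounded below on $\Omega$.*
2. *$V\ge0$ on $\Omega^*$, and $V\le K(\|u-u^*\|^2+F)$ on $\Omega$.*
3. *$\dot V\le-cF$ almost everywhere along trajectories in $\Omega$.*

*Proof.* Put $\xi=x-x^*$, $\hat e=Hx-h=e_z-Hv_x$ and

$$V_0=\tfrac12(u-u^*)^TD^{-1}(u-u^*),\qquad \mathcal L=f(x)-f(x^*)+\tfrac12(\|\tilde y\|^2-\|y\|^2)+z^T\hat e.$$

The function $\mathcal L$ vanishes on $\Omega^*$ and has the Lipschitz gradient $(-e_x,v_y,\hat e)$. Every function used below has a gradient of at most linear growth, which gives the Lipschitz bound in property 1.

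*Cases (a) and (b).* In case (b) let $\Lambda=\alpha I$. In case (a) omit all terms involving late rows. Put $F=\|v\|^2+M_x+M_z$ and $V_1=V_0-(z-z^*)^T\hat e/\alpha$. Applying (5) to $y$ and (6) to $x$ and $z$ gives

$$\dot V_0\le-\xi^TQ\xi-\|v_y\|^2+M_x+M_z+(z-z^*)^THv_x.$$

Since $d\hat e/dt=\alpha Hv_x$, we have for $\varepsilon>0$

$$\dot V_1+\varepsilon\dot{\mathcal L}\le-\varepsilon v_x^T\Lambda v_x-v_y^T(I-\varepsilon B)v_y-(\alpha^{-1}-\varepsilon)\dot z^T\hat e+M_x+M_z. \tag{8}$$

To control the last three terms, let $\theta_k=\alpha/(\alpha+\gamma_k)$ and

$$S=\sum_i\alpha_i\phi(x_i,e_{x,i})+\tfrac12v_y^TBv_y+\sum_k\gamma_k\phi(\theta_kz_k,\hat e_k).$$

By Lemma 1, the derivative of the first sum is at most

$$-\dot x^T(Q\dot x+G^T\dot{\tilde y}+H^T\dot z)-cM_x,$$

and the derivative of the second term is $\dot y^T\dot v_y\le\dot{\tilde y}^T\dot v_y=\dot{\tilde y}^TG\dot x$.

In the last sum fix $k$ and drop the index. Let $\hat v,\hat\mu$ belong to the pair $(\theta z,\hat e)$. As the interval is a cone,

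$$\mu\tilde z=\hat\mu(\theta z+\hat v)=0,\qquad \mu(\theta z+\hat v)\le0,\qquad \hat\mu\tilde z\le0,\qquad\hat\mu z\le0.$$

Using $d\hat e/dt=\alpha(v+\mu-\hat v-\hat\mu)$ and $\theta\gamma=\alpha(1-\theta)$, we obtain

$$\begin{aligned}
\dot z\,\frac{d\hat e}{dt}-\frac d{dt}\gamma\phi(\theta z,\hat e)&=\alpha\gamma\big[(v-\hat v)^2+\mu(v-\hat v)+\hat\mu\hat v-\theta\hat\mu v\big]\\
&\ge\alpha\gamma\big[(v-\hat v)^2+(1-\theta)\mu v-\theta\hat\mu\tilde z\big].
\end{aligned}$$

Also $v\hat e\ge\frac12v^2-\frac12(v-\hat v)^2+\hat\mu\tilde z$. With $T=\|v_z-\hat v\|^2-\hat\mu^T\tilde z\ge0$, summation gives

$$\dot S\le-c(M_x+M_z+T),\qquad \dot z^T\hat e\ge c\|v_z\|^2-KT.$$

By (8), $V=V_1+\varepsilon\mathcal L+\kappa S$ has property 3 for small $\varepsilon$ and large $\kappa$.

The choice $w=\theta z+\mathcal P_{\mathcal I}\hat e$ in each coordinate shows that $S\ge c\|\mathcal P_Z\hat e\|^2$, so $z^T\hat e\le K\|z\|\sqrt S$. Moreover $(z^*)^T\hat e$ is affine and $|\mathcal L|\le K(1+\|u\|^2)$. Property 1 follows after decreasing $\varepsilon$ and increasing $\kappa$.

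On $\Omega^*$ we have $V=V_0$, since every primal solution is complementary to every dual solution. On $\Omega$, the Lipschitz continuity of $\nabla\mathcal L$ bounds $V-\kappa S$ by

$$K\|u-u^*\|^2+\varepsilon e_x^T(x^*-x)+\varepsilon v_y^T(y-y^*)+(\alpha^{-1}-\varepsilon)(e_z-Hv_x)^T(z^*-z).$$

By (7) this is at most $K(\|u-u^*\|^2+F)$. Finally $S\le KF$, because

$$\phi(\theta z,\hat e)\le\phi(z,\hat e)\le\phi(z,e)+v(\hat e-e)+\tfrac12(\hat e-e)^2.$$

*Case (c).* Let $\alpha$ be the midpoint of the extreme primal gains and $E=I-\Lambda/\alpha$, so that $\|E\|=\delta$. Completing the square gives, for all $w,w'$,

$$\|w\|^2+(Ew)^TQw'+w'^TQw'\ge c_0\|w\|^2,\qquad c_0=1-\tfrac14\delta^2\|Q\|>0. \tag{9}$$

Put $F=\|v\|^2+M_z$ and $V_1=V_0+\xi^TQ\xi/(2\alpha)$. Applying (5) to $x$ and (6) to $z$ gives

$$\dot V_1\le-\|v_x\|^2-(Ev_x)^TQ\xi-\xi^TQ\xi+M_z\le-c_0\|v_x\|^2+M_z.$$

With $\dot x=\Lambda v_x$, let

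$$S=\tfrac12v_x^T\Lambda v_x+\frac{\dot x^TQ\dot x}{2\alpha}+\sum_k\gamma_k\phi(z_k,e_{z,k}).$$

Part 2 of Lemma 1, applied to $x$, says that $\dot z^T\dot e_z=-(\dot x+\dot v_x)^T(\dot v_x+Q\dot x)$. Hence, by (9),

$$\dot S\le-\|\dot v_x\|^2-(E\dot v_x)^TQ\dot x-\dot x^TQ\dot x-cM_z\le-cM_z.$$

The function $\Psi=\sum_i\phi(x_i,e_{x,i})-\mathcal L$, the negative of a forward-backward envelope [12], vanishes on $\Omega^*$. Its gradient $((I-Q)v_x,-e_z)$ is Lipschitz, and $\dot\Psi\le K\|v_x\|^2-c\|v_z\|^2$.

Thus $V=V_1+\varepsilon\Psi+\kappa S$ has property 3 for small $\varepsilon$ and large $\kappa$. Properties 1 and 2 follow as before from $0\le S\le KF$, the Lipschitz continuity of $\nabla\Psi$, and (7). ∎

**Theorem 1.** *Assume (a), (b) or (c), the gains being otherwise arbitrary. Then every equilibrium of (3) is Lyapunov stable. Every trajectory, whether or not it starts in $\Omega$, satisfies $\|u(t)-u_\infty\|\le Ke^{-ct}$ for some $u_\infty\in\Omega^*$. The constants are uniform on bounded sets of initial points.*

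*Proof.* Let $u(0)$ range over a bounded set. Put $\eta(t)=e^{-Dt}(u(0)-\mathcal P_\Omega u(0))$ and $\bar u=u-\eta$. Since $\dot{\bar u}=D(\tilde u-\bar u)$, the curve $\bar u$ stays in the box $\Omega$. It solves (3) with an error $O(\|\eta\|)$, so Lemma 2 gives

$$\frac d{dt}V(\bar u)\le-cF(\bar u)+K(1+\|\bar u\|+\|u^*\|)\|\eta\|. \tag{10}$$

Property 1 and Gronwall's inequality show that $\bar u$ is uniformly bounded and that $J(t)=\int_t^\infty F(\bar u)$ is finite. In particular, $\bar u$ has a limit point in $\Omega^*$, where every $V$ is nonnegative.

Since $v$ is continuous and piecewise affine, $\mathrm{dist}(u,\Omega^*)\le K\|v(u)\|$ on bounded sets [13]. Given $t$, choose $u^*$ nearest to $\bar u(t)$, and integrate (10) from $t$ along a sequence of times leading to that limit point. Property 2 yields

$$J(t)\le K\big(F(\bar u(t))+\|\eta(t)\|\big)=K\big(-\dot J(t)+\|\eta(t)\|\big).$$

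Hence $J(t)\le KJ_0e^{-ct}$, where $J_0=F(\bar u(0))+\|\eta(0)\|$. The Cauchy-Schwarz inequality on unit intervals now gives $\int_t^\infty\|\dot u\|\le K\sqrt{J_0}\,e^{-ct}$. This proves convergence. It also proves stability, since $J_0\to0$ as $u(0)$ approaches an equilibrium. ∎

**Theorem 2.** *Fix any gains with $\delta>0$.*

1. *If there are both early and late rows, then for some solvable LP problem, (3) has a trajectory on which $\|x(t)\|$ grows exponentially.*
2. *If $n\ge3$, there are at least two late rows, and $\delta^2L>4$, then for some solvable QP problem with $\|Q\|=L$, (3) has a nonconstant periodic trajectory.*

*Proof.* Take $X=\Re^n$, $g=0$ and $h=0$, and give unused rows and variables zero coefficients. Once $G$ and $H$ are chosen, choose $p$ so that $x=0$ with all multipliers equal to 1 is an equilibrium. Number the variables so that $\alpha_1$ is the largest primal gain and $\alpha_2$ the smallest.

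1) Use two variables and let $q=(1,1)^T$. Since $q$ and $\Lambda^{-1}q$ are independent, some vector $a$ satisfies $a^Tq>0>a^T\Lambda^{-1}q$. Take the late row $a^T$ and the early row $\nu(1,-1)$. With $N(s)=s^2\Lambda^{-1}+\gamma aa^T(I+s\Lambda^{-1})$, formula (4) reads

$$\chi(s)=\det N(s)+\nu^2(s+\beta)\,q^TN(s)q.$$

Choose $s_0>0$ with $a^T(I+s_0\Lambda^{-1})q<0$. Scale $a$ up until $q^TN(s_0)q<0$, and then increase $\nu$ until $\chi(s_0)<0$. There is then a real eigenvalue $s>s_0$, with a real eigenvector $u_1$ whose $x$-part is nonzero.

Reversing the sign of a row reverses only the corresponding multiplier in $u_1$, so both multipliers may be taken nonnegative. Along $u^*+e^{st}u_1$ we then have $\tilde y,\tilde z\ge1$. The projections never act, and this curve is a trajectory.

2) Use three variables. Let $q$ and $q'$ be the unit vectors along $(\sqrt{\alpha_1},\sqrt{\alpha_2},0)$ and $(-\sqrt{\alpha_2},\sqrt{\alpha_1},0)$, and let $w=\Lambda^{-1}q$. Then $w^Tq'=\delta\|w\|$, the extremal case of the Kantorovich inequality. Define $Q$, $\zeta$ and $\omega>0$ by

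$$Q=Lq'q'^T,\qquad \zeta=\tfrac12\delta\|w\|q'+(0,0,\nu)^T,\qquad \omega^2\|\Lambda^{-1}\zeta\|^2=(\tfrac14\delta^2L-1)\|w\|^2.$$

At $s=i\omega$, the matrix in (4) annihilates $q-i\omega\zeta$ provided that $H^T\Gamma HP_1=\omega^2P_2$, where

$$P_1=(q+\omega^2\Lambda^{-1}\zeta,\ \ \zeta-w),\qquad P_2=(w-Q\zeta,\ \ \Lambda^{-1}\zeta).$$

Both off-diagonal entries of $P_1^TP_2$ equal $w^T\zeta+(\frac14\delta^2L-1)\|w\|^2$, which does not depend on $\nu$. As $\nu\to\infty$, the diagonal entries tend to $q^Tw>0$ and $+\infty$.

So for large $\nu$ the matrix $\omega^2P_2(P_1^TP_2)^{-1}P_2^T$ is positive semidefinite of rank two. Write it as $H^T\Gamma H$ with two rows. Then $i\omega$ is an eigenvalue, and the small periodic solutions of the linearization solve (3). ∎

**Corollary 1.** *Fix $n\ge3$, a splitting of at least two constraint rows, the gains, and $0<L\le\infty$. All trajectories of (3) converge for every solvable problem (1) with $\|Q\|<L$ if and only if there are no late rows, or $\delta=0$, or there are no early rows and $\delta^2L\le4$.*

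Since $\delta<1$, scaling the objective to $\|Q\|\le4$ makes the network with only late rows converge for all gains. No scaling of the objective does this for the mixed network.

## 4 Random Linear Programs

The problems in Theorem 2 were tailored to the gains. We now show that the mixed network also fails on typical problems.

Let $Q=0$ and $X=\Re^n$. Let the entries of $A,b,C,d,p$ be independent $N(0,1/n)$ variables, conditioned on (1) having a solution. As $n\to\infty$, assume that $r/n$ stays in a compact subinterval of $(0,1)$ and that $m\ge n-r$. The gains are deterministic and stay in a compact subinterval of $(0,\infty)$. Write

$$\Lambda^{-1}=\tau I+\Delta_0,\qquad \mathrm{tr}\,\Delta_0=0,\qquad \rho^2=\tfrac1n\mathrm{tr}\,\Delta_0^2.$$

Thus $\tau$ and $\rho$ are the mean and standard deviation of the primal time constants, and $\rho\le\|\Delta_0\|\le K\delta$. The conditioning is removed by the sign invariance used in average-case analyses of the simplex method [14].

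**Lemma 3.** *Almost surely the equilibrium is unique and has exactly $n-r$ active inequalities, all with positive multipliers. Given their index set $\mathcal J$, the polynomial (4) has the same law as for unconditioned Gaussian matrices $C_{\mathcal J}$ and $A$.*

*Proof.* The first statement holds because the data are in general position. Fix $\mathcal J$. Reversing the sign of a row of $(C,d)$ preserves the unconditioned law, the vertex defined by $\mathcal J$, and $\chi$. It reverses the multiplier of that row if the row is in $\mathcal J$, and its slack otherwise. Exactly one of the $2^m$ sign patterns therefore makes $\mathcal J$ optimal, and this event is independent of $\chi$. ∎

We may now work with unconditioned matrices, provided that our estimates are uniform in the gains. Restrict $B$ to $\mathcal J$ and take the singular value decomposition

$$M=\begin{pmatrix}B^{1/2}C_{\mathcal J}\\ \Gamma^{1/2}A\end{pmatrix}=U\Sigma O^T,\qquad \sigma_1\le\dots\le\sigma_n.$$

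By rotation invariance, $O$ may be taken Haar distributed and independent of $(U,\Sigma)$. Let $\Pi=\mathrm{diag}(0,I_r)$ and

$$\Delta=O^T\Delta_0O,\qquad \Theta=U^T\mathrm{diag}(B^{-1},\tau I_r)U,\qquad R=U^T\Pi U\Sigma.$$

Then $cI\preceq\Theta\preceq KI$, and (4) becomes

$$\chi(s)=\det\big(\tau s^2I+\Sigma^2+s^2\Delta+s\Sigma(\Theta\Sigma+R\Delta)\big). \tag{11}$$

We use three published facts. The first two concern matrices with independent $N(0,1/n)$ entries.

- The $l$th smallest singular value of an $n\times n$ matrix lies in $[cl/n,Kl/n]$ with probability at least $1-e^{-cl}$ ([15]; [16, Corollary 1.11]).
- For $k\le n$, the least singular value of an $n\times k$ matrix is below $\varepsilon(1-\sqrt{(k-1)/n})$ with probability at most $(K\varepsilon)^{n-k+1}+e^{-cn}$ [17].
- A function on $SO(n)$ with Lipschitz constant $\kappa$ in the Frobenius norm has variance at most $K\kappa^2/n$ under Haar measure [18, Chapter 5].

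Apply the first fact to all $l$ beyond a large constant, and the second to $\sigma_1$ and to the two row blocks. For suitable $c$ and $K$, with probability as close to one as we wish for large $n$,

$$cl/n\le\sigma_l\le Kl/n\ \text{ for all } l,\quad\text{and both row blocks of } M \text{ have least singular value at least } c. \tag{12}$$

This event depends only on $(U,\Sigma)$. From now on we fix $(U,\Sigma)$ satisfying (12), so that only $O$ is random and $\|R\|\le K$.

**Lemma 4.**

1. *For fixed real matrices $P,P'$, we have $\mathbb E\|P\Delta P'\|_F^2\le2\rho^2\|P\|_F^2\|P'\|_F^2/n$.*
2. *Let $\rho\sqrt n\to\infty$, let $k$ be fixed, and let $q_1,\dots,q_k$ be orthonormal. The joint law of the variables $\sqrt n\,q_i^T\Delta q_j/\rho$, $i<j$, does not depend on the $q_i$ and tends to that of independent standard normal variables.*

*Proof.* 1) The fourth moments of a uniform unit vector give $\mathbb E\Delta_{11}^2=2\rho^2/(n+2)$. Since $\|\Delta\|_F^2=n\rho^2$, we get $\mathbb E\Delta_{12}^2=n\rho^2/((n-1)(n+2))$. By symmetry $\mathbb E\Delta_{11}\Delta_{12}=0$. Rotation invariance then gives $\mathbb E(q^T\Delta q')^2\le2\rho^2/n$ for all unit vectors $q,q'$. Sum this over the rows of $P$ and the columns of $P'$.

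2) The frame $O(q_1,\dots,q_k)$ has the law of $\mathcal Z(\mathcal Z^T\mathcal Z)^{-1/2}$, where $\mathcal Z$ is a standard Gaussian $n\times k$ matrix, and $\mathcal Z^T\mathcal Z/n\to I$. Since $\mathrm{tr}\,\Delta_0=0$, the matrix $\mathcal Z^T\Delta_0\mathcal Z/(\rho\sqrt n)$ is a weighted sum of centered i.i.d. matrices. The squared weights sum to one and the largest tends to zero, so Lindeberg's central limit theorem applies. ∎

**Theorem 3.** *Consider the mixed network under the assumptions of this section.*

1. *If $\delta\sqrt n\to0$, then with probability tending to one its equilibrium is locally exponentially stable.*
2. *If $\rho\sqrt n\to\infty$, then with probability tending to one its linearization has an eigenvalue with positive real part, and the trajectory from almost every initial point fails to converge.*

*Proof.* 1) For $j\ge0$ let $w_j=2^j/n$, let $P_j$ be the projection onto the coordinates with $\sigma_l\le w_j$, and put

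$$f_j=\|P_jR\Delta(\Sigma+w_jI)^{-1}\|_F.$$

By (12), $\|P_jR\|_F^2\le K2^j$ and $\|(\Sigma+w_jI)^{-1}\|_F^2\le Kn^22^{-j}$. Lemma 4 gives $\mathbb Ef_j^2\le K\delta^2n$.

Reversing a row of $O$ does not change $\Delta$, so we may take $O\in SO(n)$. There $f_j$ has Lipschitz constant $K\delta/w_j$, and hence variance at most $K\delta^2n4^{-j}$. Summing the variances gives $\mathbb E\sup_jf_j^2\le K\delta^2n\to0$.

Replace $\Delta$ by $\theta\Delta$ in (11), with $0\le\theta\le1$. The degree of $\chi$ is constant in $\theta$, and $\chi(0)\ne0$. For $\theta=0$ the three matrix coefficients are positive definite, so all roots have negative real part. It remains to exclude a root $i\omega$ with $\omega>0$.

Let $\psi$ be a null vector for such a root, scaled so that $\xi=\Sigma\psi$ has norm one, and put $\eta=\theta R\Delta\psi$. Then

$$(\Sigma^2-\tau\omega^2I)\psi=\theta\omega^2\Delta\psi-i\omega\Sigma(\Theta\xi+\eta). \tag{13}$$

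Multiply by the conjugate transpose $\psi^\dagger$. The imaginary part gives $|\xi^\dagger\eta|\ge\xi^\dagger\Theta\xi\ge c$. The real part gives $c\omega^2\|\psi\|^2\le1+K\omega\|\psi\|$, so $\omega\|\psi\|\le K$. Also $\|\psi\|\le Kn$ by (12).

Let $j$ be the least index with $w_j\ge2\sqrt\tau\,\omega$. Then $\|(\Sigma+w_jI)\psi\|\le K$, so $\|P_j\eta\|\le Kf_j$. In the remaining coordinates $\sigma_l^2-\tau\omega^2\ge\frac34\sigma_l^2$, and (13) gives $\|(I-P_j)\xi\|\le K\omega(1+\delta\|\psi\|)$. Therefore

$$c\le|\xi^\dagger\eta|\le Kf_j+K\omega(1+\delta\|\psi\|)\,\delta\|\psi\|\le K\big(\sup_jf_j+\delta+\delta^2n\big).$$

The last expression tends to zero in probability, which proves part 1.

2) We compare $\chi$ with $\chi_0(s)=\det(\tau s^2I+\Sigma^2)$, whose roots are $\pm i\omega_l$ with $\omega_l=\sigma_l/\sqrt\tau$. Fix an integer $k$, on which the constants may now depend.

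By (12), for $T\ge1$ the interval $[T,2T]$ contains at most $KT$ of the numbers $n\omega_l$, while $[T,KT]$ contains at least one. We can therefore choose $1\le T_0<\dots<T_k\le K$, each at distance at least $c$ from all $n\omega_l$, so that every set

$$I_j=\{l:T_{j-1}<n\omega_l<T_j\}$$

is nonempty. These sets lie in $\{1,\dots,l_0\}$ for a constant $l_0$. Let $\mathcal C_j$ be the circle with diameter $[iT_{j-1}/n,\ iT_j/n]$. On these circles, $|s|\le K/n$ and $|\tau s^2+\sigma_l^2|\ge c\sigma_l^2$ for all $l$.

Put $N=n\Sigma$ and $\Xi=ns\Sigma^2(\tau s^2I+\Sigma^2)^{-1}$. A diagonal similarity in (11) gives $\chi/\chi_0=\det(I+\mathcal E)$, where

$$\mathcal E(s)=\Xi N^{-1/3}(s\Sigma^{-1}\Delta+\Theta\Sigma+R\Delta)N^{-2/3}.$$

The diagonal matrices $\Xi$ and $s\Sigma^{-1}$ are bounded on the circles, and

$$\|N^{-1/3}\|_F^2\le Kn^{1/3},\qquad \|N^{-2/3}\|_F^2\le K,\qquad \|\Sigma N^{-2/3}\|\le Kn^{-2/3}.$$

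With the supremum taken over the circles, Lemma 4 gives

$$\mathbb E\sup\|\mathcal E\|_F^2\le K(n^{-1}+\rho^2n^{-2/3})=o(\rho n^{-1/2}). \tag{14}$$

So with probability tending to one, $\ell=\mathrm{tr}\log(I+\mathcal E)$ is a single-valued analytic logarithm of $\chi/\chi_0$ near each circle, and $|\ell-\mathrm{tr}\,\mathcal E|\le\|\mathcal E\|_F^2$. The sums of the roots of $\chi$ and of $\chi_0$ inside $\mathcal C_j$ differ by

$$\frac1{2\pi i}\oint_{\mathcal C_j}s\,\ell'(s)\,ds=-\frac1{2\pi i}\oint_{\mathcal C_j}\ell(s)\,ds.$$

The residue of $\mathrm{tr}\,\mathcal E$ at $i\omega_l$ is $(i\omega_l\Delta_{ll}+\sigma_l^2\Theta_{ll}+\sigma_l(R\Delta)_{ll})/(2\tau)$. The circle has length $O(1/n)$, and $\sigma_l^2=O(n^{-2})=o(\rho n^{-3/2})$ for $l\le l_0$. By (14), the sum $W_j$ of the real parts of the roots of $\chi$ inside $\mathcal C_j$ satisfies

$$W_j=-\frac1{2\tau}\sum_{l\in I_j}\sigma_l(R\Delta)_{ll}+o(\rho n^{-3/2})\quad\text{in probability}. \tag{15}$$

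Let $U_l$ be the $l$th column of $U$. The $l$th row $R_l$ of $R$ has norm $\|M^T\Pi U_l\|$. By (12), one of the vectors $M^T\Pi U_l$ and $M^T(I-\Pi)U_l$ has norm at least $c$, while their sum has norm $\sigma_l$. Hence $\|R_l\|\ge c$ for $l\le l_0$ and large $n$.

The first $l_0$ entries of $R_l$ are $O(1/n)$. Setting them to zero changes (15) by $O(n^{-2})$. The modified rows lie in the span of $l_0$ orthonormal vectors $q_i$, orthogonal to the first $l_0$ coordinate vectors $\mathbf e_l$.

Up to $o(1)$ in probability, $n^{3/2}W_j/\rho$ is thus a linear form in the variables $\sqrt n\,q_i^T\Delta\mathbf e_l/\rho$ with $l\in I_j$. Its coefficient vector has norm between $c$ and $K$, and different $j$ use disjoint sets of variables. By part 2 of Lemma 4,

$$\Pr(W_1\le0,\dots,W_k\le0)\to2^{-k},$$

uniformly in the coefficients. Since $k$ is arbitrary, $\chi$ has a root with positive real part with probability tending to one.

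In that event, a convergent trajectory eventually lies in the stable affine subspace of the unique equilibrium, which has measure zero. The flow maps at integer times have Lipschitz inverses, so the corresponding initial points also form a set of measure zero. ∎

## 5 Illustrative Examples

*Example 1.* Consider the problem

$$\text{minimize } -x_1\quad\text{subject to } 1.01x_1+x_2\le1.01,\quad x_1+x_2=1,$$

with solution $x^*=(1,0)^T$ and multipliers $y^*=100$, $z^*=-100$. Take (2) with $\lambda=1$, but change the primal time constants from $0.5$ to $0.51$ and $0.49$, so that $\delta=0.02$. Formula (4) gives

$$\chi(s)=0.02\,(s+1)(0.01-0.0151s)+O(s^2)=10^{-4}(2-1.02s)+O(s^2).$$

Coefficients of opposite signs force a root with positive real part. Rescaling the constraint rows multiplies both coefficients by the same positive number, so it cannot restore stability. The other two networks solve this problem with any gains, by Theorem 1.

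*Example 2.* In the setting of Section 4, let half of the primal time constants equal $(1+\delta)/2$ and half equal $(1-\delta)/2$. Then $\rho=\delta/2$, and Theorem 3 places the critical mismatch at exactly the order $n^{-1/2}$. With a fixed error of one percent, the mixed network fails with probability tending to one, while the other two converge on every instance.

## 6 Concluding Remarks

Variable substitutions that preserve the equilibria and the nominal convergence need not preserve tolerance to unequal gains. Gao's network tolerates all gains, and so does the network with only late rows once $\|Q\|\le4$. A network that mixes the two substitutions needs exactly equal primal gains to solve every LP problem, although its multiplier gains are free.

Two questions remain. The first part of Theorem 3 is local, and we do not know whether convergence is global in that regime. We have also not determined the probability of stability when the mismatch is a constant multiple of $n^{-1/2}$.

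## References

1. Xia, Y.: An Extended Projection Neural Network for Constrained Optimization. Neural Computation 16, 863–883 (2004)
2. Gao, X.: A Novel Neural Network for Nonlinear Convex Programming. IEEE Trans. Neural Netw. 15, 613–621 (2004)
3. Hu, X., Zhang, B.: A New Recurrent Neural Network for Solving Convex Quadratic Programming Problems with an Application to the k-Winners-Take-All Problem. IEEE Trans. Neural Netw. 20, 654–664 (2009)
4. Hu, X., Zhang, B.: Another Simple Recurrent Neural Network for Quadratic and Linear Programming. In: Advances in Neural Networks, ISNN 2009. Springer (2009)
5. Feijer, D., Paganini, F.: Stability of Primal-Dual Gradient Dynamics and Applications to Network Optimization. Automatica 46, 1974–1981 (2010)
6. Tang, Y., Qu, G., Li, N.: Semi-Global Exponential Stability of Augmented Primal-Dual Gradient Dynamics for Constrained Convex Optimization. arXiv:1903.09580
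7. Ozaslan, I.K., Patrinos, P., Jovanović, M.R.: Stability of Primal-Dual Gradient Flow Dynamics for Multi-Block Convex Optimization Problems. arXiv:2408.15969
8. Liu, K., Hu, J.: Fischer-Burmeister-based Multiplier Dynamics in Inequality-Constrained Optimization. arXiv:2611.02991
9. Ben-Hur, A., Feinberg, J., Fishman, S., Siegelmann, H.T.: Probabilistic Analysis of a Differential Equation for Linear Programming. arXiv:cs/0110056
10. Fukushima, M.: Equivalent Differentiable Optimization Problems and Descent Methods for Asymmetric Variational Inequality Problems. Math. Program. 53, 99–110 (1992)
11. Fox, M.J., Shamma, J.S.: Population Games, Stable Games, and Passivity. Games 4, 561–583 (2013)
12. Patrinos, P., Bemporad, A.: Proximal Newton Methods for Convex Composite Optimization. In: IEEE Conference on Decision and Control (2013)
13. Robinson, S.M.: Some Continuity Properties of Polyhedral Multifunctions. Math. Program. Study 14, 206–214 (1981)
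14. Adler, I., Karp, R.M., Shamir, R.: A Simplex Variant Solving an $m\times d$ Linear Program in $O(\min(m^2,d^2))$ Expected Number of Pivot Steps. J. Complexity 3, 372–387 (1987)
15. Szarek, S.J.: Condition Numbers of Random Matrices. J. Complexity 7, 131–149 (1991)
16. Wei, F.: Upper Bound for Intermediate Singular Values of Random Matrices. arXiv:1606.03931
17. Rudelson, M., Vershynin, R.: Smallest Singular Value of a Random Rectangular Matrix. Comm. Pure Appl. Math. 62, 1707–1739 (2009)
18. Meckes, E.S.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press (2019)
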